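# The number of higher-degree Pareto-eigenvalues of tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant, how many eigenvalues a generic tensor higher-degree eigenvalue complementarity problem can have. For order $m$ and dimension $n$, Ling, He and Qi obtained the bound $nm^n$ by counting complex roots. We show that the true order is $nm^{n-1}\min\{m,n^2\}$, uniformly in $m,n\ge2$. Thus the complex count has the right order exactly when $m=O(n^2)$. The upper bound comes from Rolle's theorem on an algebraic curve, and the lower bound from two explicit constructions. We also prove that, in fixed dimension, the spectrum of every triplet, generic or not, has $O(m^{n-1})$ connected components. This exponent is optimal.

## 1 Introduction

For a matrix $A\in\mathbb R^{n\times n}$, the eigenvalue complementarity problem asks for $\lambda\in\mathbb R$ and $x\neq0$ with
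$$0\le x\perp(A-\lambda I)x\ge0 .$$
Such a $\lambda$ is called a Pareto-eigenvalue. Every support of $x$ can contribute eigenvalues [14], and their maximal number is hard to find. It is $3$ for $n=2$ and $9$ for $n=3$, and it was recently shown to be $23$ for $n=4$; see Adly [1] and the references there. Quadratic matrix pencils were studied by Seeger [15]. For linear pencils of tensors of order $m$, the bound $nm^{n-1}$ holds under a nonsingularity assumption [3, 9].

Ling, He and Qi [10] unified these models in the Tensor Higher-Degree Eigenvalue Complementarity Problem (THDEiCP). Given a triplet $\mathcal Q=(\mathcal A,\mathcal B,\mathcal C)$ of real tensors of order $m$ and dimension $n$, one seeks $\lambda\in\mathbb R$ and $x\ne0$ such that
$$0\le x\perp F(\lambda,x):=(\lambda^m\mathcal A+\lambda\mathcal B+\mathcal C)x^{m-1}\ge0. \tag{1.1}$$
These $\lambda$ are the *$m$-degree Pareto-eigenvalues*, or simply the eigenvalues, of $\mathcal Q$. They form the spectrum $\sigma(\mathcal Q)$. The triplet is *regular* if $\mathcal Ax^m\ne0$ on $\mathbb R^n_+\setminus\{0\}$. By adding the degrees of the resultants of all principal subproblems, they arrived at the bound $nm^n$ [10, Theorem 2.1]. We know of no later improvement.

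This bound is $m$ times the one for linear pencils, because $F$ has degree $m$ in $\lambda$. But $F$ is only a trinomial in $\lambda$, and a real trinomial $a\lambda^m+b\lambda+c$ with $a\neq0$ has at most three real roots. It is therefore natural to ask how much of the extra factor $m$ can be realized by real eigenpairs. For ordinary eigenvectors of symmetric tensors, the complex count is attained over the reals [7].

In this paper we answer the question for all $m,n\ge2$. Let $\pi(m,n)$ be the largest $N$ such that all triplets in some nonempty open set of regular triplets have at least $N$ distinct eigenvalues. This is an analogue of the regular Pareto capacity of Baillon and Seeger (see [1]). We prove that
$$\frac1{25000}\,nm^{n-1}\min\{m,n^2\}\;\le\;\pi(m,n)\;\le\;nm^{n-1}\min\Big\{m,\frac{n^2+n+4}2\Big\}. \tag{1.2}$$
So the extra factor is present until $m$ reaches the order of $n^2$, and then it stops growing.

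Our upper bound uses Khovanskii's idea of applying Rolle's theorem along a curve [5]. The closest results we know on systems with both dense and sparse structure are [6, 13]. Applied directly to (1.1), they do not improve on $nm^n$. Our lower bounds separate solutions by orders of magnitude, as in Viro's method [16], and the nested switches of Section 5 recall constructions in parametric optimization [2]. Products of linear factors were used in [4] to obtain many solutions of a polynomial complementarity problem. The main difficulty here is to gain a factor of order $n^3$ over such a product count, using only $n$ equations and giving up almost none of their degree.

Section 2 reduces the construction of triplets to that of polynomial systems. Section 3 proves the upper bound in (1.2), together with a bound valid for every triplet. Sections 4 and 5 prove the lower bound for small and large order, respectively. Section 6 lists the questions that remain.

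**Notation.** Throughout, $m,n\ge2$ and $d=m-1$. We write $[n]=\{1,\dots,n\}$ and $e=(1,\dots,1)^\top$. As usual,
$$(\mathcal Ax^{m-1})_i=\sum a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^\top\mathcal Ax^{m-1}.$$
Every $n$-tuple of real forms of degree $d$ equals $\mathcal Ax^{m-1}$ for some $\mathcal A$. We identify $\mathbb R^J$ with the space of vectors vanishing outside $J\subseteq[n]$. *Generic* means outside a proper algebraic subset. Finally,
$$P_k(t,u)=\prod_{j=1}^k(t-ju),\qquad P_k(t)=P_k(t,1).$$

## 2 Some basic properties of the spectrum

Eigenvectors can be normalized to lie in the unit simplex, so $\sigma(\mathcal Q)$ is closed. Regularity alone does not make it finite.

**Example 2.1.** Let $F_i(\lambda,x)=(e^\top x)^{m-2}(\lambda^me^\top x-x_1)$ for all $i$. Then $\mathcal Ax^m=(e^\top x)^m$, so the triplet is regular. Every $x$ in the unit simplex with $x_1=\lambda^m$ solves (1.1). Hence $[0,1]\subseteq\sigma(\mathcal Q)$.

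Thus the bound $nm^n$, which the arXiv version of [10] states for all regular triplets, needs a further assumption. Its proof applies when none of the resultants vanishes identically, in particular to generic triplets. This is why we define $\pi(m,n)$ through open sets.

Call a real polynomial *admissible* if it has the form $\lambda^ma(x)+\lambda b(x)+c(x)$, where $a,b,c$ have degree at most $d$. For admissible $f_1,\dots,f_n$ and $x\in\mathbb R^{n-1}$, consider the system
$$0\le x_i\perp f_i(\lambda,x)\ge0\quad(i\in[n-1]),\qquad f_n(\lambda,x)=0. \tag{2.1}$$

**Definition 2.1.** Let $(\lambda,x)$ solve (2.1), and let $S$ be the support of $x$. The solution is *nondegenerate* if $f_i(\lambda,x)>0$ for $i\in[n-1]\setminus S$, and the Jacobian of $(f_i)_{i\in S\cup\{n\}}$ with respect to $(\lambda,x_S)$ is nonsingular.

By the implicit function theorem, nondegenerate solutions persist under small changes of the coefficients and depend analytically on them.

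**Proposition 2.1.** *Suppose that $f_n$ has no term in $\lambda^m$ and that (2.1) has $N$ distinct nondegenerate solutions. Then $\pi(m,n)\ge N$.*

*Proof.* Add $\varepsilon\lambda^m(1+x_1+\dots+x_{n-1})^d$ to $f_n$. For small $\varepsilon>0$, the $N$ solutions persist. Next replace $f_i$ by $f_i+Mf_n$ for $i<n$. This changes neither the solutions nor their nondegeneracy.

Homogenizing to degree $d$ with a new variable $x_n$ gives a triplet $\mathcal Q$ with the eigenpairs $(\lambda,(x,1))$. For large $M$, all components of $\mathcal Ax^{m-1}$ are positive on the unit simplex. Hence there is a ball around $\mathcal Q$, consisting of regular triplets, on which the $N$ solutions continue analytically.

It remains to separate the eigenvalues. Suppose that two solutions $(\lambda',x')$ and $(\lambda'',x'')$ have $\lambda'=\lambda''$ at $\mathcal Q$. Choose an affine function $\rho$ with $\rho(x')=0$ and $\rho(x'')=1$, and perturb $f=(f_1,\dots,f_n)$ to
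$$f+t\,\rho(x)\,\partial_\lambda f(\lambda'',x'').$$
The first solution does not move. The linearized equations of the second give $\dot\lambda''=-1$ and $\dot x''=0$ at $t=0$. So no two of the $N$ analytic eigenvalue functions are identical, and they are pairwise distinct on a dense open subset of the ball. ∎

## 3 Upper bounds on the number of eigenvalues

Fix integers $k,\delta,r\ge1$. Let $V$ be the space of real polynomials in $(\mu,\lambda,x)\in\mathbb R^2\times\mathbb R^k$ that are homogeneous of degree $\delta$ in $x$ and have total degree at most $r$ in $(\mu,\lambda)$. For $f\in V^k$, consider
$$f(\lambda^m,\lambda,x)=0,\qquad(\lambda,[x])\in\mathbb R\times\mathbb{RP}^{k-1}. \tag{3.1}$$
A solution is nondegenerate if the Jacobian with respect to $(\lambda,x)$ has rank $k$.

**Proposition 3.1.** *For generic $f$, system (3.1) has at most*
$$rk\delta^{k-1}\min\Big\{m,\;2+\frac{rk(k+1)}2\Big\}$$
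*solutions. For every $f$, the same bound holds for the nondegenerate solutions.*

*Proof.* Nondegenerate solutions persist under perturbation, so the second claim follows from the first.

Homogenize $(\mu,\lambda)$ with a variable $\nu$. The equations $f=0$ define a set $\Gamma\subset\mathbb{CP}^2\times\mathbb{CP}^{k-1}$. The linear system of bidegree $(r,\delta)$ is very ample. By Bertini's theorem, for generic $f$ the set $\Gamma$ is a smooth irreducible complete intersection curve. Moreover, it meets the three hypersurfaces $\mu=0$, $\lambda=0$, $\nu=0$ transversally and avoids their pairwise intersections.

Let $H_1,H_2$ be the hyperplane classes of the two factors. The class of $\Gamma$ is $(rH_1+\delta H_2)^k$, so
$$D:=H_1\cdot\Gamma=rk\delta^{k-1},\qquad H_2\cdot\Gamma=\binom k2r^2\delta^{k-2}=\frac{r(k-1)}{2\delta}D .$$
By the adjunction formula, the genus $g$ of $\Gamma$ satisfies
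$$2g-2=\big((rk-3)H_1+k(\delta-1)H_2\big)\cdot\Gamma\le\Big(\frac{rk(k+1)}2-3\Big)D. \tag{3.2}$$

Consider the rational function $\varphi=\mu\nu^{m-1}/\lambda^m$ on $\Gamma$. It has $D$ simple zeros on $\mu=0$, $D$ zeros of order $m-1$ on $\nu=0$, and $D$ poles of order $m$. Since $\Gamma$ avoids $\mu=\lambda=0$, every solution of (3.1) is a real point of $\Gamma$ at which $\varphi=1$. There are at most $\deg\varphi=mD$ such points.

The real locus of $\Gamma$ is a disjoint union of circles. If a circle contains $N\ge1$ points with $\varphi=1$, they divide it into $N$ open arcs. By Rolle's theorem, each arc contains a pole of $\varphi$ or a zero of its differential. A zero of the differential is either a multiple zero of $\varphi$, of which there are at most $D$, or a zero of the form $\mathrm d\varphi/\varphi$. This form has $3D$ simple poles, and hence $2g-2+3D$ zeros counted with multiplicity. The number of solutions is therefore at most $2g-2+5D$. Now apply (3.2). ∎

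We shall use twice the identity
$$\sum_{k=1}^n\binom nk kd^{k-1}=nm^{n-1}. \tag{3.3}$$

**Theorem 3.1.** *A generic triplet has at most $nm^{n-1}\min\{m,(n^2+n+4)/2\}$ eigenvalues. In particular, this number bounds $\pi(m,n)$.*

*Proof.* An eigenpair with support $J$ solves $F_i(\lambda,x)=0$ for $i\in J$, with $x\in\mathbb R^J$. This is a system (3.1) with $k=|J|$, $\delta=d$ and $r=1$. The map from $\mathcal Q$ to this system is linear and surjective, so the system is generic when $\mathcal Q$ is. Sum the bounds of Proposition 3.1 over $J$, using $k\le n$ and (3.3). The last claim holds because every nonempty open set contains a generic triplet. ∎

At the cost of a factor depending only on $n$, all assumptions on $\mathcal Q$ can be dropped. The proof perturbs a sum of squares, following Milnor [11].

**Theorem 3.2.** *For every triplet $\mathcal Q$, the set $\sigma(\mathcal Q)\subseteq\mathbb R$ has at most $2^n(n^2+n+2)\,nm^{n-1}$ boundary points.*

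*Proof.* Let $\lambda_0$ be a boundary point. It is an eigenvalue, since the spectrum is closed. For an associated eigenvector $x$, let $J(x)$ be its support and put $I(x)=\{i:F_i(\lambda_0,x)=0\}\supseteq J(x)$. Choose $x$ maximizing $|I(x)|-|J(x)|$, and call $(I,J)=(I(x),J(x))$ the *type* of $\lambda_0$. Put
$$G=\sum_{i\in I}F_i^2,\qquad E=\{x\in\mathbb R^J:e^\top x=1\},$$
and consider the inequalities
$$x_j\ge0\quad(j\in J),\qquad F_i(\lambda,x)\ge0\quad(i\notin I). \tag{3.4}$$
Every zero of $G$ in $\mathbb R\times E$ that satisfies (3.4) is an eigenpair.

Let $X$ be the set of $x\in E$ such that $(\lambda_0,x)$ is a zero of this kind. It is compact and nonempty. By maximality, all inequalities (3.4) are strict on $\{\lambda_0\}\times X$. Choose a compact neighborhood $U$ of $X$ in $E$ on which they remain strict. All zeros of $G(\lambda_0,\cdot)$ in $U$ then lie in $X$, so $G(\lambda_0,\cdot)>0$ on the relative boundary $\partial U$.

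Take $\lambda_1\notin\sigma(\mathcal Q)$ close to $\lambda_0$, and let $\Lambda$ be the closed interval between them. If $\lambda_1$ is close enough, (3.4) holds on $\Lambda\times U$, and
$$G>0\quad\text{on }(\Lambda\times\partial U)\cup(\{\lambda_1\}\times U). \tag{3.5}$$

Now take any finite collection of boundary points of type $(I,J)$, and make their intervals $\Lambda$ disjoint. Let $\widetilde G=G+\rho(x)$, where $\rho$ is a negative definite form of degree $2d$ on $\mathbb R^J$. Take $\rho$ so small that $\widetilde G$ satisfies (3.5) for each of these points. For $x\neq0$, the linear map $\rho\mapsto\nabla\rho(x)$ on forms of degree $2d$ is surjective. By the parametric Sard theorem, we may therefore also assume that all solutions of
$$\nabla_{x_J}\widetilde G(\lambda,x)=0,\qquad x\in\mathbb R^J\setminus\{0\}, \tag{3.6}$$
are nondegenerate.

The set $\{\widetilde G\le0\}\cap(\Lambda\times U)$ is compact and contains $\{\lambda_0\}\times X$. Choose in it a point $(\lambda^*,x^*)$ with $\lambda^*$ nearest to $\lambda_1$. By (3.5), $\lambda^*\ne\lambda_1$ and $x^*\notin\partial U$. By continuity, $\widetilde G(\lambda^*,\cdot)\ge0$ on $U$, with equality at $x^*$. By homogeneity, $x^*$ is a local minimizer on $\mathbb R^J$, so $(\lambda^*,x^*)$ solves (3.6).

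Each chosen boundary point thus gives its own nondegenerate solution of (3.6). Apply Proposition 3.1 with $k=|J|$, $\delta=2d-1$ and $r=2$. It shows that there are at most $2^kkd^{k-1}(n^2+n+2)$ boundary points of type $(I,J)$. There are $\binom nk2^{n-k}$ types with $|J|=k$, and (3.3) finishes the proof. ∎

## 4 A lower bound for tensors of small order

The first construction holds for all $m$ and $n$, and has the optimal order when $m\le n$. It uses eigenvectors with many different supports.

**Theorem 4.1.** *If $1\le k\le\min\{m,n\}-1$, then*
$$\pi(m,n)\ge k(n-k)\Big(1-\frac1m\Big)^km^{n-1}.$$
*Consequently, $\pi(m,n)\ge\frac1{18}\,nm^{n-1}\min\{m,n\}$.*

*Proof.* Put $N=n-k$ and let $L$ be a large parameter. For $S\subseteq[N]$, define polynomials $V_1,\dots,V_N$ in $\lambda$ by
$$V_j=L^{-mj}\lambda^m\Big(1+\sum_{i<j}V_i\Big)\quad(j\in S),\qquad V_j=0\quad(j\notin S),$$
and set
$$\Phi_S(\lambda)=\sum_{i\in S}L^{(m-1/2)i}\,V_i(\lambda)\,P_k(\lambda/L^i).$$

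We first show that $\Phi_S$ has at least $k|S|$ simple positive roots when $L$ is large. Fix $j\in S$ and substitute $\lambda=L^j\ell$ with $\ell>0$. Put
$$\Pi=1+\sum_{i<j}V_i=\prod_{i\in S,\ i<j}\big(1+L^{m(j-i)}\ell^m\big).$$
Divide the terms of $\Phi_S$ by $L^{(m-1/2)j}\Pi$.

- The term $i=j$ becomes $\ell^mP_k(\ell)$.
- If $i<j$, then $V_i\le\Pi$, so the term is $O(L^{(k-m+1/2)(j-i)})$. It tends to zero because $k\le m-1$.
- If $i>j$, then $V_i=O(L^{-m(i-j)}\Pi)$, so the term is $O(L^{-(i-j)/2})$.

After division by a power of $L$, the product $\Pi$ tends to a power of $\ell$. Hence $\Phi_S(L^j\ell)$, divided by a power of $L$, tends to a power of $\ell$ times $P_k(\ell)$. The degrees are bounded, so the coefficients converge. This gives $k$ simple roots near $\ell=1,\dots,k$. The roots for different $j$ have different orders of magnitude, which proves the claim. Fix an $L$ that works for all $S$.

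We now realize all the $\Phi_S$ in one system, with variables $x_1,\dots,x_N$ and $y_1,\dots,y_{k-1}$. Write $P_k(t)=\sum_i\alpha_it^i$, and put
$$T(t)=t\prod_{j=1}^{d-1}(j-t),\qquad E_i=\alpha_i\sum_{j=1}^NL^{(m-1/2-i)j}\,T(x_j)\quad(0\le i\le k).$$
Let $Y_0=E_k$ and $Y_i=P_d(y_i)$ for $i\in[k-1]$. Define the admissible polynomials
$$\begin{aligned}
f_j&=L^{-mj}\lambda^m\Big(\varepsilon+\sum_{i<j}T(x_i)\Big)-T(x_j)&&(j\in[N]),\\
f_{N+i}&=\lambda Y_{i-1}+E_{k-i}-Y_i&&(i\in[k-1]),\\
f_n&=\lambda Y_{k-1}+E_0 .
\end{aligned}$$

Choose $S$ and a simple positive root $\lambda$ of $\Phi_S$, and let $\varepsilon>0$ be small. For $j\notin S$ put $x_j=0$. For $j\in S$ solve $T(x_j)=\varepsilon V_j(\lambda)$. This equation has $d$ simple positive roots, because $T$ has the simple roots $0,\dots,d-1$ and $T'(0)>0$. We get $f_j=0$ for $j\in S$ and $f_j>0$ for $j\in[N]\setminus S$.

Next solve $f_{N+i}=0$ successively for $y_i$. Each equation has the form $P_d(y_i)=O(\varepsilon)$, so it has $d$ simple positive roots.

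The equations solved so far have a nonsingular triangular Jacobian in $(x_S,y)$. They determine these variables locally as smooth functions of $\lambda$. Along this curve,
$$f_n=\sum_{i=0}^k\lambda^iE_i=\varepsilon\Phi_S(\lambda),$$
and this function has a simple zero at the chosen root. Each choice therefore gives a nondegenerate solution of (2.1). Their number is at least
$$\sum_{S\subseteq[N]}k|S|\,d^{|S|+k-1}=kNd^km^{N-1}.$$
Proposition 2.1 gives the first bound.

For the second, take $k=\min\{m-1,\lfloor n/2\rfloor\}$. Then $k\ge\min\{m,n\}/3$, $n-k\ge n/2$ and $(1-1/m)^k\ge1/3$. ∎

## 5 A lower bound for tensors of large order

For $m\ge n^2$, Theorem 4.1 falls short of Theorem 3.1 by a factor of order $n$. We close the gap with three groups of equations.

In the first group, each equation is a switch: all its $d$ roots change their order of magnitude when $\lambda$ passes a threshold. This divides the range of $\lambda$ into $p+1$ periods. The second group consists of $s$ faster switches, which the first group resets in every period. Only about a quarter of the roots of a fast switch take part in the switching, but its other roots stay real and are still counted. Together, these groups make a certain function $R$ take any prescribed positive value about $ps/4$ times, on average over the choices of roots. The third group then imposes $P_q(R)=0$.

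Let $m\ge12$, $p\ge1$ and $1\le s\le m/12$ be integers. Put
$$h=\lceil m/2\rceil,\qquad w=\lceil m/4\rceil,\qquad H=m(s+1).$$
For $i\in[p]$, set
$$\beta_i=\beta_{p+i}=i,\qquad\gamma_i=H,\qquad\gamma_{p+i}=(m/h-1)H .$$
Note that $0<\gamma_i\le H$ for all $i\in[2p]$.

The variables are $\lambda$, $z_1,\dots,z_{2p}$ and $y_1,\dots,y_s$. We put $z_0=1$, and $L$ is again a large parameter. The first two groups of equations are
$$P_d(z_i,z_{i-1})+L^{1-(m\beta_i-d)H}\lambda^mP_d(z_i,L^{-\gamma_i}z_{i-1})=0\qquad(i\in[2p]), \tag{5.1}$$
$$P_{d-w-1}(L^{-H}y_k)\,P_{w+1}(L^{-1}y_k)+L^{-d}\,W_k\,P_w(y_k)=0\qquad(k\in[s]), \tag{5.2}$$
where
$$W_k=\lambda^mz_{2p}^h\prod_{i<k}\big(L^{-m}+L^{-H}y_i\big).$$
Their left-hand sides are admissible, since $h+(s-1)+w\le 5m/6+1/4\le d$. Finally, define
$$R=\lambda z_p\prod_{k=1}^s\frac{y_k}{y_k+L}.$$

**Proposition 5.1.** *Fix $\theta>0$. For all large $L$, the system formed by (5.1), (5.2) and $R=\theta$ has at least*
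$$\tfrac14(p+1)\,s\,(m-2)^{2p+s}$$
*solutions with positive coordinates and nonsingular Jacobian.*

*Proof.* Choose a period $a\in\{0,\dots,p\}$, a set $S\subseteq[s]$, and an integer $j$ with $1\le j\le|S|$. Put $r_k=|\{i\in S:i<k\}|$. Call $k\in S$ *on* if $r_k<j$ and *off* otherwise, and call $k\notin S$ *idle*. Exactly $j$ indices are on.

Introduce positive variables $(\ell,\zeta,\eta)$ by
$$\lambda=L^{aH+j}\ell,\qquad
z_i=\begin{cases}\zeta_iz_{i-1},&\beta_i>a,\\ L^{-\gamma_i}\zeta_iz_{i-1},&\beta_i\le a,\end{cases}\qquad
y_k=\begin{cases}\eta_k,&k\text{ on},\\ L\eta_k,&k\text{ off},\\ L^H\eta_k,&k\text{ idle}.\end{cases}$$
Write $u\simeq L^cv$ if, as $L\to\infty$, the function $L^{-c}u$ tends to $v$ times a nowhere vanishing function, in $C^1$ on compact subsets of the open positive orthant. Every expression below is a finite sum of powers of $L$ with polynomial coefficients, or a quotient of two such sums. So it suffices to compare exponents of $L$.

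*Step 1: equations (5.1).* Put $\kappa_i=m(a-\beta_i)H+dH+mj+1$, and divide the $i$-th equation by $z_{i-1}^d$. If $\beta_i>a$, it becomes
$$P_d(\zeta_i)+L^{\kappa_i}\ell^mP_d(\zeta_i,L^{-\gamma_i})=0,$$
where $\kappa_i\le-H+ms+1=1-m<0$. If $\beta_i\le a$, it becomes
$$P_d(L^{-\gamma_i}\zeta_i)+L^{\kappa_i-d\gamma_i}\ell^mP_d(\zeta_i)=0,$$
where $\kappa_i-d\gamma_i\ge1$. In both cases the limit equation is $P_d(\zeta_i)=0$.

*Step 2: the factors $W_k$.* The substitution gives
$$z_p=L^{-aH}\zeta_1\cdots\zeta_p,\qquad z_{2p}=L^{-aHm/h}\zeta_1\cdots\zeta_{2p}.$$
Hence $\lambda^mz_{2p}^h\simeq L^{mj}$, whatever the period $a$ is. Since $H>m+1$, we have $L^{-m}+L^{-H}y_i\simeq L^{-m}$ for $i\in S$. For $i\notin S$, this factor is $\simeq1$. Therefore
$$W_k\simeq L^{m(j-r_k)}. \tag{5.3}$$

*Step 3: equations (5.2).* We compare the two terms using (5.3).

- If $k$ is on, the first term is $O(1)$. The second is $\simeq L^{m(j-r_k)-d}P_w(\eta_k)$, with exponent at least $1$. The limit equation is $P_w(\eta_k)=0$.
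- If $k$ is off, the first term is $\simeq P_{w+1}(\eta_k)$. The second is $O(L^{w-d})$, and $w<d$. The limit equation is $P_{w+1}(\eta_k)=0$.
- If $k$ is idle, the first term is $\simeq L^{(H-1)(w+1)}P_{d-w-1}(\eta_k)$. The second is $O(L^{ms-d+Hw})$. The first exponent exceeds the second by $m+d-w-1>0$. The limit equation is $P_{d-w-1}(\eta_k)=0$.

*Step 4: the equation $R=\theta$.* Exactly $j$ indices are on, so the powers of $L$ in $R$ cancel. The limit equation is
$$\ell\,\zeta_1\cdots\zeta_p\prod_{k\text{ on}}\eta_k\prod_{k\text{ off}}\frac{\eta_k}{\eta_k+1}=\theta. \tag{5.4}$$

*Step 5: counting.* In the limit system, each $\zeta_i$ and each $\eta_k$ is chosen independently among the simple positive roots of a univariate polynomial. Equation (5.4) then determines a unique $\ell>0$. This gives at least
$$d^{2p}\,w^{|S|}(m-2-w)^{s-|S|}$$
positive solutions with nonsingular Jacobian. They persist for large $L$.

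Different triples $(a,S,j)$ give different solutions. Indeed, the order of magnitude of $\lambda$ determines $(a,j)$, since $j<H$, and the orders of magnitude of the $y_k$ determine $S$. The total is at least
$$(p+1)d^{2p}\sum_{S\subseteq[s]}|S|\,w^{|S|}(m-2-w)^{s-|S|}=(p+1)\,d^{2p}\,s\,w\,(m-2)^{s-1}.$$
Since $w\ge m/4$, the result follows. ∎

We now add the third group.

**Theorem 5.1.** *Let $m,p,s$ be as above, let $q\ge1$, and let $n=2p+s+q+1$. Then*
$$\pi(m,n)\ge\tfrac14(p+1)\,s\,q\,(m-s-2)^{n-1}.$$

*Proof.* Fix $L$ such that Proposition 5.1 holds for $\theta=1,\dots,q$. Introduce variables $x_1,\dots,x_q$, and put $u_0=\varepsilon$ and $u_i=P_{d-s-1}(x_i)$. Write $P_q(t)=\sum_i\alpha_it^i$. To (5.1) and (5.2), append the equations
$$u_i\prod_{k=1}^s(y_k+L)-\lambda z_p\,u_{i-1}\prod_{k=1}^sy_k=0\qquad(i\in[q]), \tag{5.5}$$
$$\sum_{i=0}^q\alpha_iu_i=0. \tag{5.6}$$
We now have $n$ admissible equations in $\lambda$ and $n-1$ other variables. The last equation does not contain $\lambda$.

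For positive $y$, equations (5.5) say that $u_i=\varepsilon R^i$. Take $\theta\in[q]$ and one of the solutions from Proposition 5.1. For small $\varepsilon>0$, each equation $P_{d-s-1}(x_i)=\varepsilon\theta^i$ has $m-s-2$ simple positive roots. Near any choice of these roots, (5.5) determines $x$ as a smooth function of $(\lambda,z,y)$. After this substitution, (5.6) reads $\varepsilon P_q(R)=0$.

Since $\theta$ is a simple root of $P_q$, every choice gives a solution of the whole system with nonsingular Jacobian. All its coordinates are positive, so it is a nondegenerate solution of (2.1). There are at least
$$q\cdot\tfrac14(p+1)s(m-2)^{2p+s}\cdot(m-s-2)^q$$
such solutions, and Proposition 2.1 applies. ∎

We can now prove the main result.

**Theorem 5.2.** *For all $m,n\ge2$,*
$$\frac1{25000}\,nm^{n-1}\min\{m,n^2\}\le\pi(m,n)\le nm^{n-1}\min\Big\{m,\frac{n^2+n+4}2\Big\}.$$

*Proof.* The upper bound is Theorem 3.1. If $m\le n$ or $n\le11$, then $\min\{m,n^2\}\le11\min\{m,n\}$, and the lower bound follows from Theorem 4.1.

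Now let $m\ge n\ge12$, and take
$$p=\lfloor n/4\rfloor,\qquad s=\big\lfloor\min\{n/4,\,m/n\}\big\rfloor,\qquad q=n-1-2p-s .$$
Then $1\le s\le m/12$, and
$$p+1\ge\frac n4,\qquad s\ge\frac{\min\{m,n^2\}}{8n},\qquad q\ge\frac n4-1\ge\frac n6 .$$
Also $(s+2)/m\le3/n$. Since $(1-3/n)^n$ increases with $n$,
$$\Big(1-\frac{s+2}m\Big)^{n-1}\ge\Big(1-\frac3n\Big)^n\ge\Big(\frac34\Big)^{12}>\frac1{32}.$$
Theorem 5.1 gives the lower bound, because $4\cdot4\cdot8\cdot6\cdot32=24576$. ∎

**Corollary 5.1.** *Fix $n\ge2$. As $m\to\infty$, the largest cardinality of a finite spectrum $\sigma(\mathcal Q)$ and the largest number of connected components of an arbitrary spectrum are both $\Theta(m^{n-1})$.*

*Proof.* Every component of a proper closed subset of $\mathbb R$ contains a boundary point, so Theorem 3.2 gives both upper bounds. The open set in the definition of $\pi(m,n)$ contains a triplet with finite spectrum, by Theorem 3.1. Theorem 5.2 therefore gives both lower bounds. ∎

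## 6 Conclusions

The maximal number of eigenvalues of a generic THDEiCP has order $nm^{n-1}\min\{m,n^2\}$, and this order is attained with a strictly copositive leading tensor. In fixed dimension, the resultant bound $nm^n$ is too large by a factor of order $m$, even among degenerate triplets with finite spectrum. By the change of variables in [10, Theorem 2.2], the results also hold for cones with $p\geq2$ linearly independent generators, with $p$ in place of $n$.

Three questions remain. We have not determined the best constants in (1.2). We do not know whether the factor $2^n$ in Theorem 3.2 can be removed. Finally, our constructions impose no symmetry, and it would be interesting to know whether the threshold $m\asymp n^2$ also occurs for symmetric tensors, where eigenvalues have a variational meaning [8, 10, 12].
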